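# Exact Minimax Regret of Joint Configuration and Pricing for Every Smoothness Order and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller of vector queries must learn a retrieval configuration and a price from noisy rewards. For responses of Hölder order $n$, Cheng et al. bound the pricing regret by $O(T^{(n+1)/(2n+1)}\log T)$ with probability $1-O(1/T)$. We determine the best possible guarantee at this confidence level up to a factor $1+o(1)$. The result holds for every integer order $n$ and every number $d$ of continuous decision variables, and it counts configuration and pricing losses together.

The minimax regret is an explicit multiple of $C_{n,d}\,T^{(n+d)/(2n+d)}(\log T)^{n/(2n+d)}$, where $C_{n,d}$ is the value of a noise-free planning problem. A two-stage policy attains it. Stage I discards clearly inferior actions, and Stage II follows a plan for a cheap forecast while testing that forecast. We also prove that $C_{n,d}\to\pi^{-d/2}$ as $n\to\infty$, and that $C_{n,d}$ can strictly exceed the optimal-recovery constant of nonparametric estimation.

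## I. Introduction

### A. Background and Motivation

A vector database that sells nearest-neighbor queries decides how thoroughly to search and how much to charge. Cheng, Dai, Ding, Lui and Huang [1] model these decisions as a bandit problem within each cluster of queries. Their Theorem 3 bounds the pricing regret over $T$ rounds by $O(T^{(n+1)/(2n+1)}\log T)$ with probability $1-O(1/T)$. Its prefactor grows quadratically with the smoothness order $n$. The power of $T$ is optimal [2], but three obstacles separate it from an exact answer.

The first is the lower bound. The usual construction hides a bump on a flat reward function. A sharp bound must allow every background, and it must account for when each action is explored.

**Key Question 1.** *What is the smallest regret that a seller can guarantee with given confidence?*

The second is that the best exploration plan depends on the unknown background. Estimating it accurately, at the target confidence, already costs as much as the regret itself.

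**Key Question 2.** *Can the seller learn the plan without losing a constant factor?*

The third is that the seller pays for each observation, so the sharp constants of estimation theory need not apply.

**Key Question 3.** *How does the constant depend on smoothness, and does it agree with the estimation constant?*

### B. Key Contributions

- **Exact Minimax Regret.** Theorem 1 gives the minimax regret, with its leading constant, for all $n,d\ge1$ (*Key Question 1*). For a single price variable, the factor $\log T$ in [1] becomes $(\log T)^{n/(2n+1)}$.
- **A Matching Policy.** We combine screening with forecasting and testing (*Key Question 2*). The same policy loses only $O(\log T)$ on each suboptimal configuration.
- **Evaluation of the Constant.** We show that $C_{n,d}=\pi^{-d/2}+O_d(n^{-1}\log n)$. We also give a case in which the optimal-recovery formula fails (*Key Question 3*).

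Sections II and III cover related works and the model. Section IV states the main result, Sections V and VI develop the two stages, and Section VII evaluates the constant. Section VIII concludes, and the proofs follow in the appendices.

## II. Related Works

### A. Data Trading and Pricing

The trading model is due to [1]. PRISM [3] improves its empirical performance through offline profiling and parametric demand models. Wang, Chen and Simchi-Levi [2] established the exponent $(n+1)/(2n+1)$ for smooth multimodal demand. Gong et al. [4] study a contextual version.

### B. Smooth Bandits

Kleinberg [5] treated Hölder orders at most one on an interval. Liu, Wang and Singh [6] obtained regret $\tilde O(T^{(n+d)/(2n+d)})$ for higher orders and dimensions. Paquier et al. [7] found the exact order of the optimization error when queries themselves incur no regret. Lower bounds of order $\sqrt{KT\log(1/\delta)}$ for $K$ arms appear in [8]. Zhao [9] obtains an exact constant for certified Lipschitz optimization in the flat case. These results do not determine the leading constant of cumulative regret on a Hölder class.

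### C. Sharp Constants and Optimal Exploration

Korostelev [10] and Donoho [11] found exact constants for sup-norm estimation, and Donoho identified them with optimal recovery. Our planning problem is a time-dependent relative of the Graves–Lai program [12] and of the constrained decision-estimation coefficient [13]. The pattern of estimating, planning and testing comes from instance-optimal learning [12], [14]. Here the number of relevant parameters grows with $T$, so the forecast may be wrong in many places. We also use successive elimination [15], barycentric spanners [16] and the decoupling argument of Russo and Van Roy [17].

## III. System Model

### A. Online Trading

As in [1], we analyze one cluster with a known number $T$ of rounds. An action is a pair $a=(e,x)\in\mathcal E\times\mathcal X$. The configuration set $\mathcal E$ is finite, and $\mathcal X\subset\mathbb R^d$ is a compact box with nonempty interior. The coordinates of $x$ are the price and $d-1$ continuous retrieval parameters. Put $W=|\mathcal E|\operatorname{vol}(\mathcal X)$.

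In round $t$ the seller chooses $a_t$ and receives a fresh draw $y_t$ from an unknown distribution $P_{a_t}$ with mean $u(a_t)$. For a $C^{n-1}$ function on a convex set, write
$$[g]=\max_{|\alpha|=n-1}\operatorname{Lip}(\partial^\alpha g),$$
with Lipschitz constants taken in the Euclidean norm.

**Assumption 1 (Hölder Smoothness).** For known $\bar r,\beta,\sigma>0$, we have $|u|\le\bar r$ and $[u(e,\cdot)]\le\beta$ for all $e$. Each $P_a$ is $\sigma$-sub-Gaussian about its mean.

In [1], rewards are bounded and $u=p\chi$, where $p$ is the price and $\chi$ is Hölder of order $n$. By the product rule, Assumption 1 then holds with a suitable $\beta$. Finitely many configurations give $d=1$, and a continuous configuration parameter gives $d=2$.

### B. Problem Formulation

The regret is $R_T=\sum_{t\le T}(\max u-u(a_t))$. For a single configuration, it is the pricing regret of [1]. We seek
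$$\mathcal R(T,\delta)=\inf\{z:\text{some policy has }\mathbb P(R_T>z)\le\delta\text{ on every instance}\}.$$
The model parameters are fixed, $T\to\infty$, and $L=\log(1/\delta)$ satisfies
$$c_0\log T\le L=o(T)\tag{1}$$
for some $c_0>0$. This includes $\delta=\Theta(1/T)$. The letter $K$ denotes constants that depend only on the model parameters and $c_0$.

## IV. Forecast-and-Test Framework

### A. The Planning Problem

Let $\mathcal H=\{g:\mathbb R^d\to\mathbb R:[g]\le1\}$.

**Definition 1 (Schedule).** Let $f\in\mathcal H$ have period $\ell$ in each coordinate. A *schedule* is a nondecreasing family $\mu=(\mu_s)_{0\le s\le1}$ of $\ell$-periodic measures with $\mu_s([0,\ell)^d)=s\ell^d$. Its *earnings* are
$$\rho(s)=\ell^{-d}\int_{[0,\ell)^d}f\,d\mu_s.$$

**Definition 2 (Planning Constant).** An *alternative* to $f$ is a function $g\in\mathcal H$ such that $g-f$ has compact support. Define
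$$\mathcal V(f,\mu)=\sup\Big\{s\max g-\rho(s):\ s\in[0,1],\ g\text{ an alternative},\ \int_{\mathbb R^d}(g-f)^2d\mu_s\le1\Big\},$$
$$C_{n,d}=\sup_{\ell,f}\ \inf_\mu\ \mathcal V(f,\mu).$$

Here $f$ is a forecast and $\mu_s$ records the actions taken by time $s$. The cost $\mathcal V$ is the largest regret against an alternative that the schedule has not yet exposed.

### B. Main Result

Put
$$\varepsilon(\beta,L)=\beta^{\frac d{2n+d}}\Big(\frac{2\sigma^2WL}{T}\Big)^{\frac n{2n+d}}.$$

**Theorem 1 (Exact Minimax Regret).** *For all integers $n,d\ge1$, we have $0<C_{n,d}<\infty$. Under (1),*
$$\mathcal R(T,\delta)=(C_{n,d}+o(1))\;\beta^{\frac d{2n+d}}\,\big(2\sigma^2W\log(1/\delta)\big)^{\frac n{2n+d}}\;T^{\frac{n+d}{2n+d}}.$$

Theorem 2 below gives the lower bound, Theorem 3 gives finiteness, Theorem 4 gives the upper bound, and Theorem 5 gives positivity.

**Remark 1.** The upper bound covers every instance of [1]. The constant is sharp for the class in Assumption 1, already with Gaussian noise. For $d=1$, the order is sharp even in the narrower model of [1] with binary responses (Appendix A).

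### C. Rescaling and Lower Bound

Given $\beta'$ and $L'$, which will be close to $\beta$ and $L$, set
$$\varepsilon=\varepsilon(\beta',L'),\qquad h=(\varepsilon/\beta')^{1/n},\qquad N=W/h^d,\qquad w=N/T=\frac{\varepsilon^2}{2\sigma^2L'}.$$
Then $N\to\infty$, $wL\to0$ and $T\varepsilon\to\infty$.

We divide rewards by $\varepsilon$ and positions by $h$. The mean reward becomes $f(e,x)=u(e,hx)/\varepsilon$, with $[f(e,\cdot)]\le\beta/\beta'$, on a domain of total volume $N$. The noise $\xi_t$ has variance proxy $1/(2wL')$. For fixed actions and coefficients with $w\sum_i c_i^2\le v$, the maximal Chernoff inequality gives
$$\mathbb P\Big(\max_t\,w\sum_{i\le t}c_i\xi_i\ge z\Big)\le e^{-L'z^2/v},\qquad z>0.\tag{2}$$

**Theorem 2 (Lower Bound).** *For every real $V<C_{n,d}$,*
$$\liminf_{T\to\infty}\frac{\mathcal R(T,\delta)}{T\varepsilon(\beta,L)}\ge V.$$

The proof is in Appendix A. It folds the trajectory of an arbitrary policy into a schedule.

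## V. Stage I: Screening

### A. Algorithm Setup

Fix $\zeta\in(0,1/2)$ and rescale with $\beta'=\beta/(1-\zeta)$ and $L'=L/(1-\zeta)$. Thus $[f(e,\cdot)]\le1-\zeta$. In the upper bound, $O(\cdot)$ and $o(\cdot)$ may depend on $\zeta$ but are uniform over instances.

Take a grid of actions with mesh $1/T$ in the original units, and let $a^*$ be its best action. The *gap* of $a$ is $f(a^*)-f(a)$. Assumption 1 implies a uniform Lipschitz bound on $u(e,\cdot)$, so $\max f-f(a^*)=o(1)$.

The policy below may use more than $T$ rounds, and the seller stops it at round $T$. Truncation cannot increase regret, so we analyze the complete run.

### B. Algorithm Design

Let $q=\binom{n-1+d}{d}$. The subroutine $\mathrm{Estimate}(U,A')$ estimates $f$ on a finite set $U$ to accuracy $A'$.

Partition $U$ into cubes of side $c_{n,d}(A')^{1/n}$, with $c_{n,d}$ small enough that the Taylor polynomial of degree $n-1$ has error at most $A'/(2q+2)$. In each cube, consider the vectors of monomials of degree below $n$ at the points of $U$. Select points $a_i$ whose vectors form a maximum-volume basis of their span. There are at most $q$ of them. By Cramer's rule, the vector of each $a\in U$ in the cube has coordinates $l_i(a)\in[-1,1]$ in this basis. Play each $a_i$
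$$\Big\lceil\frac{4q^2\log(T/\delta^2)}{wL'(A')^2}\Big\rceil$$
times, and return $\hat f(a)=\sum_i l_i(a)\bar y_i$, where $\bar y_i$ is the sample mean.

**Algorithm 1 (Screening, with parameter $A\ge1$).** Start with $S$ equal to the grid. Put $A_k=2^kA$, and let $k_0$ be the least $k$ with $A_k\ge\bar r/\varepsilon$. For $k=k_0,\dots,0$:

1. Compute $\hat f=\mathrm{Estimate}(S,A_k)$.
2. Delete from $S$ all actions with $\hat f(a)<\max_S\hat f-2A_k$.

### C. Theoretical Analysis

**Theorem 3 (Screening Guarantee).** *With probability $1-o(\delta)$, the final set $S$ contains $a^*$ and all its gaps are at most $4A$. On this event, Algorithm 1 uses at most $KT$ rounds, whose gaps sum to at most $KTA^{-1-d/n}$.*

The proof is in Appendix B. Taking $A=1$ and then repeating any action of $S$ gives regret at most $KT\varepsilon$. Together with Theorem 2, this proves $C_{n,d}<\infty$.

From now on, fix $A$ so large that the total gap of Stage I is at most $\zeta T$.

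## VI. Stage II: Forecasting and Testing

### A. Algorithm Setup

Choose an anchor $a_0\in S$, run $\mathrm{Estimate}(\{a_0\},\zeta)$, and subtract the result from all later rewards and from $f$. This takes $o(T)$ rounds. If the estimates meet their stated accuracy, then $|f(a_0)|\le\zeta$ and $|f|\le5A$ on $S$.

Divide the domain of each configuration into unit cubes, called *cells*. To *verify* a cell, run Estimate with accuracy $\zeta$ on its intersection with $S$. This takes at most $K_\zeta/w$ rounds, and no cell is verified twice. Choose $\kappa\in(0,1)$ with
$$28AK_\zeta\kappa\le\zeta.\tag{3}$$

Two lemmas let us cut the relevant part of $f$ into pieces that can be reassembled smoothly. Both are proved in Appendix C.

**Lemma 1 (Derivative Bound).** *There are an integer $b$ and a number $J\ge1$, depending only on $n,d,\kappa,A$, with the following property. Let $[g]\le1$ on $[0,b]^d$, and suppose that at least $\kappa b^d$ cells contain a point where $|g|\le5A$. Then $|\partial^\alpha g|\le J$ on $[0,b]^d$ for all $|\alpha|<n$.*

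**Lemma 2 (Smooth Cutoff).** *There is $D=D(n,d,J,\zeta)$ with the following property. Let $G$ be a nonempty compact subset of a cube $Q$, at distance more than $D$ from $\partial Q$, and put*
$$\mathcal K(G)=\{g:Q\to\mathbb R:\ [g]\le1-\zeta,\ |\partial^\alpha g|\le J\text{ on }G\text{ for }|\alpha|<n\}.$$
*There is a smooth $\varphi_G:\mathbb R^d\to[0,1]$, equal to $1$ on $G$ and supported in the interior of $Q$, such that $\varphi_Gg\in\mathcal H$ for all $g\in\mathcal K(G)$.*

Group cells into cubes of side $b$, called *tiles*. Group tiles into cubes of side $B$, where $B$ is a multiple of $b$ with $2d(D+b)/B\le\kappa$. Those $B$-cubes that lie wholly in the domain are the *blocks*.

A tile is *thick* if $S$ meets at least $\kappa b^d$ of its cells. The *core* $G_j$ of block $j$ is the union of its closed thick tiles at distance more than $D$ from its boundary. A block is *live* if its core is nonempty.

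Identify each block with $Q=[0,B]^d$, and let $f_j$ be the restriction of $f$ to block $j$. Lemma 1 gives $f_j\in\mathcal K(G_j)$ for every live block. There are finitely many possible cores, and the classes $\mathcal K(G)$ have a common bound $H\ge1$ and a common Lipschitz constant. Put
$$\lambda=\zeta/12,\qquad M=B^d/\kappa,\qquad\eta=\lambda/(16HM),\qquad V=C_{n,d}+\zeta.\tag{4}$$

For each possible core, fix a finite $\eta$-net $\Theta(G)\subset\mathcal K(G)$ in the sup norm. A *type* is a pair $(G,\theta)$ with $\theta\in\Theta(G)$. Let $m_0$ be the number of types.

Fix a finite set $X_0\subset Q$ so dense that two members of any $\mathcal K(G)$ within $3\eta$ on $X_0$ are within $4\eta$ on $Q$. Finally, choose $\iota>0$ with $2|X_0|(5A+H)\iota\le\zeta$. None of these constants depends on $T$.

### B. Algorithm Design

**Algorithm 2 (Forecast and Test).**

1. *Forecast.* In each live block $j$, play every point of $X_0$ exactly $\lceil\iota/w\rceil$ times. Let $\theta_j\in\Theta(G_j)$ be closest to the sample means in the maximum norm. The block has type $(G_j,\theta_j)$. Call a type, and its blocks, *common* if at least $\kappa N/(m_0B^d)$ blocks have that type.

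2. *Verify exceptions.* Verify every cell that meets $S$ and is not contained in the core of a common block.

3. *Plan.* Let $\ell=B\lceil N^{1/d}/B\rceil$ and divide $[0,\ell)^d$ into *slots* of side $B$. Give each common block $j$ its own slot, and put $F=\varphi_{G_j}\theta_j$ there. Put $F=0$ in unused slots and extend periodically. Lemma 2 gives $F\in\mathcal H$. Choose a schedule $\mu$ with $\mathcal V(F,\mu)\le V$, and let $\rho$ be its earnings.

4. For $t=1,\dots,T$:

   a. *Play.* Draw $z_t\in[0,\ell)^d$ from $T\ell^{-d}(\mu_{t/T}-\mu_{(t-1)/T})$. Suppose it has position $x_t$ in a slot of type $(G,\theta)$. With probability $\varphi_G(x_t)$, play position $x_t$ in a uniformly random block of that type, and call this a *probe* of that block. In all other cases play $a_0$.

   b. *Test.* The *load* of a block is $w$ times its number of probes. For $g\in\Theta(G_j)$, put
   $$Z_{j,g}(t)=w\sum_{i\le t:\ i\text{ probes }j}(g-\theta_j)(x_i)\,\big(y_i-\theta_j(x_i)\big).$$
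   If the load of $j$ exceeds $M$, or some $Z_{j,g}(t)\ge\lambda$, verify all cells of $j$. Verification does not advance $t$.

   c. *Commit.* Let $\hat v$ be the largest estimate obtained by verification, or $-\infty$ if there is none. If
   $$(t/T)(\hat v-\zeta)-\rho(t/T)>V,$$
   play the action attaining $\hat v$ for $T-t$ rounds and stop.

The forecast is cheap because it need only be accurate on most blocks. The test needs the full confidence $1-\delta$ only on the block containing $a^*$.

### C. Theoretical Analysis

Let $\Delta_e=\max u-\max_xu(e,x)$, in the original units.

**Theorem 4 (Regret Bound).** *With probability $1-o(\delta)$, Algorithms 1 and 2 satisfy*
$$R_T\le(C_{n,d}+12\zeta)\,(1-\zeta)^{-\frac{n+d}{2n+d}}\;T\varepsilon(\beta,L).$$
*On the same event, each configuration with $\Delta_e>0$ contributes $O(L\Delta_e^{-1-d/n})$ to $R_T$.*

The proof is in Appendix D. Letting $\zeta\downarrow0$ gives the upper bound in Theorem 1. The second assertion shows that minimax optimality is compatible with the logarithmic configuration regret sought in [1].

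## VII. Evaluation of the Constant

The natural benchmark is the optimal-recovery constant (cf. [11]),
$$C^{\rm rec}_{n,d}=\sup\Big\{\max g:\ g\in\mathcal H\text{ compactly supported},\ \int g^2dx\le1\Big\}.$$

**Theorem 5 (Value of the Constant).**

1. *For all $n$ and $d$, we have $C_{n,d}\ge C^{\rm rec}_{n,d}\ge\pi^{-d/2}$.*
2. *For each $d$, we have $C_{n,d}=\pi^{-d/2}+O_d(n^{-1}\log n)$ as $n\to\infty$.*
3. *The first inequality can be strict: $C_{1,5}>C^{\rm rec}_{1,5}$.*

The proof is in Appendix E. By part 2, the optimal prefactor stays bounded as smoothness grows. By part 3, optimal recovery cannot replace the planning problem in Theorem 1.

## VIII. Conclusion

We determined the high-confidence minimax regret of joint configuration and pricing up to a factor $1+o(1)$, for every integer smoothness order and dimension. The result is asymptotic, and the constant is defined by a variational problem. Stage I runs in polynomial time for fixed $n,d$ and already attains the optimal order. We make no running-time claim for the planning step. Efficient planning and the exact constant for expected regret are natural next questions.

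## Appendix A. Proofs of Theorem 2 and Remark 1

Fix $\zeta\in(0,1)$ and rescale with $\beta'=\beta$ and $L'=(1-\zeta)L$. Choose an $\ell$-periodic $f\in\mathcal H$ with $\inf_\mu\mathcal V(f,\mu)>V$.

**Finitely many alternatives suffice.** View schedules as families of measures on the torus, with weak convergence at each $s$. By Tychonoff's theorem they form a compact space. For fixed $s$ and a fixed alternative $g$, the conditions
$$\int(g-f)^2d\mu_s<1+\zeta/2,\qquad s\max g-\rho(s)>V\tag{5}$$
define an open set. These sets cover the space, so finitely many pairs $(s_i,g_i)$, $i\le m$, suffice.

**Folding a trajectory.** Run any policy with mean $f$ in every configuration and Gaussian noise of variance $1/(2wL')$. Call its law $\mathbb P_f$. A trajectory defines a schedule: during $[(t-1)/T,t/T]$, add mass $\ell^d/T$ at a constant rate at each point of $x_t+\ell\mathbb Z^d$. Its earnings are
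$$\rho(s)=T^{-1}\sum_{t\le sT}f(x_t)+O(1/T).$$

For $j=(e,k)\in\mathcal E\times\mathbb Z^d$, let $\psi_{ij}$ equal $(g_i-f)(\cdot-k\ell)$ in configuration $e$ and zero elsewhere. Fix a maximizer of $g_i$, and let $\mathcal J_i$ consist of those $j$ for which its translate by $k\ell$ lies in $\mathcal X/h$. Then $|\mathcal J_i|=(1+o(1))N/\ell^d$. With $I_{ij}=w\sum_{t\le s_iT}\psi_{ij}(a_t)^2$, we have
$$\frac{\ell^d}{N}\sum_{j\in\mathcal J_i}I_{ij}\le\int(g_i-f)^2d\mu_{s_i}.$$

Let $E_{ij}$ be the event
$$I_{ij}\le1+\zeta,\qquad\sum_{t\le s_iT}\big(\max g_i-f(x_t)\big)\ge(V-\zeta)T.$$
Every trajectory satisfies (5) for some $i$. For large $T$, Markov's inequality then shows that it belongs to $E_{ij}$ for a fraction at least $c_1=c_1(\zeta)>0$ of the indices in $\mathcal J_i$. Taking expectations, some fixed pair has $\mathbb P_f(E_{ij})\ge c_1/m$. We drop its indices.

**Changing the measure.** For large $T$, the mean $f+\psi$ defines an admissible instance. Over the first $\lfloor sT\rfloor$ rounds, its log-likelihood ratio to $f$ is $Z-L'I$, where
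$$Z=2L'w\sum_{t\le sT}\psi(a_t)\xi_t.$$
Stop this martingale just before $w\sum\psi(a_t)^2$ would exceed $1+\zeta$. The stopped sum equals $Z$ on $E$ and has variance at most $2L$. Chebyshev's inequality gives $\mathbb P_f(E,\,Z<-L^{2/3})=o(1)$. Hence, for large $T$,
$$\mathbb P_{f+\psi}(E)\ge(c_1/m-o(1))\,e^{-(1-\zeta^2)L-L^{2/3}}>\delta.$$

On $E$, Cauchy–Schwarz gives $\sum_{t\le sT}|\psi(a_t)|\le T\sqrt{2/N}=o(T)$. The rescaled regret under $f+\psi$ is therefore at least $(V-\zeta-o(1))T$. All estimates are uniform over policies. Letting $\zeta\downarrow0$ proves Theorem 2. ∎

**Binary responses.** Take prices bounded away from zero, zero cost, and Bernoulli responses with mean $\chi=v/p$ in every configuration, where $v>0$ is a small constant. Divide the price range into $m=\lceil(T/L)^{1/(2n+1)}\rceil$ equal intervals. Some interval has at most $T/m$ expected visits. For large $T$, the event $E$ that it has at most $T/2$ visits has probability at least $1/2$.

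Add to $p\chi$ a smooth bump of height $cm^{-n}$ in that interval. For small $c$, both instances satisfy the assumptions of [1], and the relative entropy from the first trajectory law to the second is at most $L/4$. Data processing shows that $E$ has probability at least $e^{-L/2}/4>\delta$ in the second instance. On $E$, the regret is at least $cm^{-n}T/2$, which is the order in Theorem 1. ∎

## Appendix B. Proof of Theorem 3

By (2), each sample mean in Estimate has error at most $A'/(2q)$, except with probability $2\delta^2/T$. When all these bounds hold,
$$|\hat f-f|\le(q+1)\frac{A'}{2q+2}+q\frac{A'}{2q}=A'.$$

Since $A_k\le2\bar r/\varepsilon$, phase $k$ uses at most $KNA_k^{-d/n}$ sample means. By (1), each takes at most $K/(wA_k^2)$ rounds. Rounding is harmless because $1/(wA_k^2)\ge\sigma^2L'/(2\bar r^2)\to\infty$.

The calls to Estimate in both stages together compute $O(N)$ means. Thus all of them meet their accuracy, except with probability $O(N\delta^2/T)=o(\delta)$.

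On this event, $a^*$ is never deleted, and survivors of phase $k$ have gap at most $4A_k$. Actions played in phase $k$ therefore have gap at most $8A_k$. For the first phase, this follows from $|u|\le\bar r$. So phase $k$ takes at most $KTA_k^{-2-d/n}$ rounds, and its total gap is at most
$$KTA_k^{-1-d/n}.\tag{6}$$
Summing over $k$ completes the proof. ∎

## Appendix C. Proofs of Lemmas 1 and 2

**Lemma 1.** Polynomials of degree below $n$ with sup norm $1$ on $[0,1]^d$ form a compact family with a common Lipschitz constant $K$. Their zero sets have measure zero. By compactness, $\operatorname{vol}\{|P|\le t\}\to0$ uniformly as $t\to0$. Choose $b$ so that
$$\operatorname{vol}\{|P|\le(1+K\sqrt d)/b\}<\kappa$$
throughout the family. Then no such polynomial can have absolute value at most $1/b$ at points of $\kappa b^d$ different subcubes of side $1/b$.

After rescaling, every polynomial of degree below $n$ satisfies $\sup_{[0,b]^d}|P|\le b\sup_U|P|$, where $U$ is the set of points in the hypothesis.

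Apply this to the Taylor polynomial of $g$ at a corner. The remainder and its derivatives of order below $n$ are at most $Kb^n$. Hence $\sup|P|\le b(5A+Kb^n)$. Equivalence of norms on the polynomial space bounds the derivatives of $P$, and therefore those of $g$. ∎

**Lemma 2.** We use a logarithmic cutoff. Let $r(x)=\operatorname{dist}(x,G)$. The regularized-distance theorem [18, Ch. VI, Theorem 2] supplies a smooth function $\tilde r$ outside $G$ with
$$K^{-1}r\le\tilde r\le Kr,\qquad|\partial^\alpha\tilde r|\le Kr^{1-|\alpha|}\quad(|\alpha|\le n),$$
where $K$ does not depend on $G$.

Fix a smooth $\Phi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For small $t>0$, put $\varphi_G=\Phi(t\log\tilde r)$ outside $G$ and $\varphi_G=1$ on $G$. Its derivatives vanish where $r\le1$, and
$$|\partial^\alpha\varphi_G|\le Kt\,r^{-|\alpha|}\qquad(1\le|\alpha|\le n).$$

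For $g\in\mathcal K(G)$, Taylor expansion at a nearest point of $G$ gives $|\partial^\alpha g|\le KJr^{n-|\alpha|}$ when $r\ge1$ and $|\alpha|<n$. By Leibniz's rule, for $|\alpha|=n-1$,
$$|\nabla\partial^\alpha(\varphi_Gg)|\le1-\zeta+KJt\quad\text{almost everywhere}.$$
Choose $t$ with $KJt\le\zeta$, and take $D=Ke^{2/t}$. The support of $\varphi_G$ lies within distance $D$ of $G$. ∎

## Appendix D. Proof of Theorem 4

Condition on a successful Stage I and an accurate anchor estimate. By Appendix B, all verifications are accurate except with probability $o(\delta)$.

We use the following bound twice. Suppose at most $N$ independent events each have probability at most $p_T=O(e^{-c_1L})$. For fixed $c_1,c_2>0$, the probability that more than $c_2N$ occur is at most
$$2^Np_T^{c_2N}=o(\delta).\tag{7}$$

**Step 1: Most forecasts are good.** Call a live block *good* if $\|f_j-\theta_j\|_\infty\le4\eta$. If all its sample means have error at most $\eta$, then $\theta_j$ is within $3\eta$ of $f_j$ on $X_0$, so the block is good. By (2), this fails with probability at most $2|X_0|e^{-\iota\eta^2L'}$, independently across blocks.

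By (7), with probability $1-o(\delta)$ at most $\zeta\kappa N/(2Hm_0B^d)$ live blocks are not good. Condition on such forecasts. These blocks contain at most $\kappa N$ cells, and they form a fraction at most $\zeta/(2H)$ of any common type. By the choice of $\iota$, forecasting has total gap at most $\zeta T$.

The schedule is now fixed. For the analysis, generate all $T$ actions and rewards of step 4a in advance, including those after commitment. They are independent across $t$. Below, $a_t$ denotes these scheduled actions.

**Step 2: The planned earnings are realized.** The average of $f_j(x)$ over blocks of a common type $(G,\theta)$ is at least $\theta(x)-4\eta-\zeta\ge\theta(x)-2\zeta$. Also $f(a_0)\ge-\zeta$. Hence $\mathbb E[f(a_t)\mid z_t]\ge F(z_t)-2\zeta$.

Since $\sum_{i\le t}\mathbb EF(z_i)=T\rho(t/T)$, the maximal Hoeffding inequality gives
$$\frac1T\sum_{i\le t}f(a_i)\ge\rho(t/T)-3\zeta\qquad\text{for all }t\le T,\tag{8}$$
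except with probability $e^{-\zeta^2T/(2H^2)}=o(\delta)$.

**Step 3: Few cells are verified.** The cells verified initially belong to four groups:

- cells meeting $S$ in tiles that are not thick;
- cells in tiles within distance $D$ of a block boundary;
- cells in live blocks that are not common;
- cells outside all blocks.

Each of the first three groups has at most $\kappa N$ cells, and the last has $o(N)$.

The total load is at most $N$. Blocks whose load exceeds $M$ therefore contain at most $B^dN/M=\kappa N$ cells.

Now condition on the scheduled actions, and consider a good block while its load is at most $M$. The conditional mean of each $Z_{j,g}$ is at most $2H\cdot4\eta M=\lambda/2$. By (2), some statistic reaches $\lambda$ during this period with probability at most
$$m_0\exp\big(-L'\lambda^2/(16H^2M)\big).$$
These events are conditionally independent across blocks. By (7), the affected blocks contain at most $\kappa N$ cells, except with probability $o(\delta)$.

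Including blocks that are not good, at most $7\kappa N$ cells are verified. Verification plays only actions of $S$. By (3), its total gap is at most
$$7\kappa N\cdot(K_\zeta/w)\cdot4A\le\zeta T.$$

**Step 4: The best action is verified in time.** Let $t^*$ be the first $t\le T$ with
$$(t/T)f(a^*)-\rho(t/T)>V,$$
and put $t^*=\infty$ if there is none. Given the forecasts, $t^*$ is deterministic. We claim that if $t^*\le T$, then with probability $1-o(\delta)$ the action $a^*$ is verified by the end of step 4b at time $t^*$.

Unless it was verified initially, $a^*$ lies in the core of a common block $j^*$, say of type $(G,\theta)$. Take any slot of this type, and replace $F$ by $\varphi_Gf_{j^*}$ in one periodic copy of that slot. By Lemma 2, this gives an alternative with maximum at least $f(a^*)$. Since $\mathcal V(F,\mu)\le V$, the definition of $t^*$ forces
$$\int_{\rm slot}\varphi_G^2\,(f_{j^*}-\theta)^2\,d\mu_{t^*/T}>1.\tag{9}$$

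Put $I=w\sum(f_{j^*}-\theta)(x_i)^2$. In this step, all sums run over probes of $j^*$ up to time $t^*$. By the sampling rule, $\mathbb EI$ equals $N\ell^{-d}$ times the average, over slots of this type, of
$$\int_{\rm slot}\varphi_G\,(f_{j^*}-\theta)^2\,d\mu_{t^*/T}.$$
As $\varphi_G\ge\varphi_G^2$, inequality (9) gives $\mathbb EI\ge N\ell^{-d}=1-o(1)$.

The contributions of different rounds to $I$ are independent and lie in $[0,4H^2w]$. Chernoff's bound gives $I\ge1-\lambda$, except with probability $e^{-\Omega(1/w)}$. This is $o(\delta)$ because $wL\to0$.

Condition on scheduled actions with $I\ge1-\lambda$. If the load of $j^*$ exceeds $M$ by time $t^*$, the block is verified. Otherwise, choose $g\in\Theta(G)$ within $\eta$ of $f_{j^*}$. By (4),
$$w\sum(g-\theta)(f_{j^*}-\theta)(x_i)\ge I-\lambda,\qquad w\sum(g-\theta)(x_i)^2\le I+\lambda.$$
Inequality (2) now gives
$$\mathbb P\big(Z_{j^*,g}(t^*)<\lambda\big)\le\exp\Big(-L'\frac{(I-2\lambda)^2}{I+\lambda}\Big)\le e^{-L'(I-5\lambda)}\le e^{-L'(1-6\lambda)}\le e^{-(1+\zeta/2)L}.$$
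The last quantity is $o(\delta)$, which proves the claim.

**Step 5: Adding the losses.** Assume that all the preceding events hold. We always have $\hat v-\zeta\le f(a^*)$, so commitment cannot occur before $t^*$. From time $t^*$ onward, $\hat v\ge f(a^*)-\zeta$. Any committed action therefore has gap at most $2\zeta$.

Let $t+1$ be the last scheduled round actually played. Then
$$(t/T)f(a^*)-\rho(t/T)\le V+2\zeta.$$
For $t<t^*$, this follows from the definition of $t^*$. For $t\ge t^*$, it holds because the policy did not commit at $t$. By (8), the scheduled rounds have total gap at most $(V+5\zeta)T+O(1)$.

Screening, forecasting and verification each add at most $\zeta T$. Commitment adds at most $2\zeta T$, and the anchor estimate adds $o(T)$. The complete run has $O(T)$ rounds, so replacing $f(a^*)$ by $\max f$ adds $o(T)$. The rescaled regret is at most $(C_{n,d}+11\zeta+o(1))T$. Multiplying by $\varepsilon$ proves the first assertion.

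For the second, note that $T\varepsilon^{2+d/n}\le KL$. If $\Delta_e<5A\varepsilon$, the entire regret is
$$O(T\varepsilon)=O(L\Delta_e^{-1-d/n}).$$
Otherwise Stage I removes $e$, and $e$ is played only in phases with $10A_k\varepsilon>\Delta_e$. By (6), such a phase costs at most $KL(A_k\varepsilon)^{-1-d/n}$ in the original units. Summing this geometric series completes the proof. ∎

## Appendix E. Proof of Theorem 5

**Part 1.** Take $f=0$, any schedule, and any $g$ admissible for $C^{\rm rec}_{n,d}$. The average of $\int g(\cdot-z)^2d\mu_1$ over $z\in[0,\ell)^d$ equals $\int g^2dx\le1$. Some translate therefore shows that $\mathcal V(0,\mu)\ge\max g$.

Next, the function
$$g(x)=\pi^{-d/2}\prod_{i=1}^d\frac{\sin x_i}{x_i}$$
has $\int g^2=1$ and $[g]\le\sqrt d\,\pi^{-d/2}<1$, and all its derivatives are bounded. Multiplying it by a sufficiently wide smooth cutoff gives $C^{\rm rec}_{n,d}\ge\pi^{-d/2}$.

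**Part 2.** In this part, $B$, $m$ and $\eta$ are new parameters. Suppose that an $m$-dimensional space of functions on $[0,B]^d$ approximates every $\psi$ with $[\psi]\le2$ to uniform error $\eta$. We first prove
$$C_{n,d}\le\sqrt{m/B^d}+(1+\sqrt m)\eta.\tag{10}$$

Fix a periodic $f$, and put $\gamma=\frac12\sqrt{m/B^d}$ and $D_0=\gamma+(1+\sqrt m)\eta$. It suffices to find a probability measure $\nu$ on the torus such that, for every alternative $g=f+\psi$ and every $x$,
$$g(x)-\int\Big(f(y)+\gamma\ell^d\sum_{j\in\mathbb Z^d}\psi(y+j\ell)^2\Big)d\nu(y)\le D_0.\tag{11}$$
Indeed, multiplying (11) by $s$ shows that the periodic schedule $\mu_s=s\ell^d\nu$ has cost at most $D_0+\gamma$.

The integrand is continuous, and the set of measures $\nu$ is compact and convex. By the minimax theorem, it suffices to consider a random pair $(g,x)$ with finitely many values and prove $\mathbb Eg(x)-M_0\le D_0$, where
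$$M_0=\max_y\Big(f(y)+\gamma\ell^d\,\mathbb E\sum_j\psi(y+j\ell)^2\Big).$$

Translating a pair by periods changes neither $\mathbb Eg(x)$ nor $M_0$. First move $x$ into $[0,\ell)^d$, and then translate the pair by an independent uniform element of $\ell\{0,\dots,k-1\}^d$. With $\Delta=M_0-f\ge0$ and $\Gamma=\gamma(k\ell)^d$, we obtain
$$\mathbb E\psi(y)^2\le\Delta(y)/\Gamma\qquad\text{for all }y.$$

Partition $[0,k\ell)^d$ using $\lceil k\ell/B\rceil^d$ cubes of side $B$. Condition on $x$ lying in one cube, an event of probability $p>0$, and write $\mathbb E_c$ for the conditional expectation. On that cube, approximate $\psi$ by $P=\langle\theta,\phi(\cdot)\rangle$, where $\phi$ is a basis of the approximating space.

Let $x'$ be a conditionally independent copy of $x$, and put $\Sigma=\mathbb E_c\phi(x)\phi(x)^\top$. Cauchy–Schwarz in the $\Sigma$ inner product gives the decoupling bound of [17]:
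$$\mathbb E_cP(x)\le\sqrt{m\,\mathbb E_c\theta^\top\Sigma\theta}=\sqrt{m\,\mathbb E_cP(x')^2}\le\sqrt m\Big(\sqrt{\frac{\mathbb E_c\Delta(x)}{\Gamma p}}+\eta\Big).$$
Consequently,
$$\mathbb E_c[g(x)-M_0]=\mathbb E_c[\psi(x)-\Delta(x)]\le(1+\sqrt m)\eta+\frac m{4\Gamma p}.$$
Multiply by $p$, sum over cubes and let $k\to\infty$. The bound tends to $(1+\sqrt m)\eta+m/(4\gamma B^d)=D_0$. This proves (10).

Now let $n\ge2$ and $B=2\pi n^2\,n^{-(3d+2)/n}$. If $|\psi^{(n)}|\le2$ on $[0,B]$, integrating the Fourier series of $\psi^{(n)}$ gives
$$\psi(x)=P_n(x)+\sum_{j\ne0}c_j\Big(\frac B{2\pi ij}\Big)^ne^{2\pi ijx/B},\qquad|c_j|\le2,\quad\deg P_n\le n.$$
Keeping $|j|\le n^2$ gives a real space of dimension $m_1=2n^2+n+1$ with error at most $8n^{-3d-1}$.

Interpolation at a maximum-volume set of points is a projection $\Pi$ onto this space, with operator norm at most $m_1$ in the sup norm. Its error is at most $1+m_1$ times the best approximation error. Apply $\Pi$ in each coordinate and use
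$$I-\Pi_1\cdots\Pi_d=\sum_{i=1}^d\Pi_1\cdots\Pi_{i-1}(I-\Pi_i).$$
The tensor space has dimension $m=m_1^d$ and error
$$\eta\le8d\,m_1^{d-1}(1+m_1)\,n^{-3d-1}=O_d(n^{-d-1}).$$
Since $m_1/B=\pi^{-1}+O_d(n^{-1}\log n)$, part 2 follows from (10) and part 1.

**Part 3.** For $t>0$, put
$$G_\omega(t)=\int_{\mathbb R^5}(t-|x|)_+^2\cos(\omega x_1)\,dx.$$
Let $c=C^{\rm rec}_{1,5}$. Cones are extremal among Lipschitz functions, so $G_0(c)=1$.

The one-dimensional analogue of $G_\omega(t)$ is $4(t\omega-\sin t\omega)/\omega^3$. The operator $-2\pi\omega^{-1}\partial_\omega$ raises the dimension of a radial Fourier transform by two. Applying it twice gives
$$G_\omega(t)=16\pi^2\omega^{-7}\Psi(t\omega),\qquad\Psi(v)=8v+7v\cos v+(v^2-15)\sin v.$$
For large integers $k$, the function $\Psi$ has a zero $v_k=2\pi k-(15+o(1))/(2\pi k)$. At these zeros, $\Psi'(v_k)\sim v_k^2$, and $\Psi(jv_k)/(jv_k)\to15(1-j^2)$ for $j=2,4$. We may therefore fix $\omega>0$ with
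$$G_\omega(c)=0,\qquad G_\omega'(c)\ne0,\qquad G_{2\omega}(c)\ne0,\qquad G_{4\omega}(c)\ne0.\tag{12}$$

Suppose that $C_{1,5}=c$. Let $X(y)=\cos(\omega y_1)$ and $f=aX$ for small $a>0$, with period $\ell=2\pi/\omega$. There is a schedule of cost at most $c+a^2$. Let $\nu=\ell^{-5}\mu_1$ on the torus, and put $\tau=c+\rho(1)+2a^2$.

Each alternative $g_z=\max\{f,\tau-|\cdot-z|\}$ must satisfy $\int(g_z-f)^2d\mu_1>1$. Average this over $z\in[0,\ell)^5$ with density $\ell^{-5}(1\pm\cos(j\omega z_1))$. We obtain
$$\int\Big(G_0(t(y))\pm\cos(j\omega y_1)\,G_{j\omega}(t(y))\Big)d\nu(y)>1,$$
where
$$t(y)=\tau-f(y)=c+2a^2-a\big(X(y)-\mathbb E_\nu X\big).$$
The first term integrates to $1+O(a^2)$. Using both signs,
$$\int\cos(j\omega y_1)\,G_{j\omega}(t(y))\,d\nu(y)=O(a^2),\qquad j=1,2,4.$$

By (12), the case $j=1$ gives $\operatorname{Var}_\nu X=O(a)$. The other two cases give $\mathbb E_\nu\cos(j\omega y_1)=O(a)$ for $j=2,4$, so
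$$\operatorname{Var}_\nu\cos(2\omega y_1)=\tfrac12+O(a).$$
But $\cos(2\omega y_1)=2X^2-1$ has variance at most $16\operatorname{Var}_\nu X=O(a)$. This is a contradiction for small $a$. ∎
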